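# Simulated Annealing Breaks Substitution Ciphers on Random Zipf Alphabets with the Least Possible Text

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Markov Chain Monte Carlo attack on substitution ciphers, run with the digram score, random transpositions, a random initial key and geometric cooling. The language is a random Markov chain on $N$ letters. Its letter weights follow Zipf's law, and its digram weights are i.i.d., bounded, and bounded away from zero. We find an explicit multiple $n^*$ of $N\ln^2N$ such that, as $N\to\infty$, the algorithm recovers the key in polynomial time from $(1+\epsilon)n^*$ letters of ciphertext, while no method recovers it from $(1-\epsilon)n^*$. With a constant factor more text, $N^2(\ln N)^{O(1)}$ steps suffice, which is optimal for random transpositions up to the logarithmic factor. From $N^\theta$ letters, $0<\theta<1$, the algorithm decodes a fraction $\theta-o(1)$ of the text, which is also optimal.

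## 1 Introduction

### 1.1 Cryptographic Background

A substitution cipher replaces each letter of an $N$-letter alphabet by its image under a secret permutation. A well-known attack, due to Coram and Beineke and described by Diaconis [6], scores a candidate key by the digram likelihood of the text it produces. It then runs the Metropolis algorithm on $S_N$, proposing a random transposition at each step. The attack works very well in experiments [1, 4], and simulated annealing had been used for the same purpose earlier [8]. Diaconis observes that no useful convergence bound is known for this example.

Wertheimer [14] proposed studying the attack on random alphabets as $N\to\infty$. In his model, single-letter frequency analysis needs about $N^5$ letters of text. For digrams he shows that a Gibbs measure built from the *expected* score gives the true key non-vanishing mass once the text length is of order $N\ln N$. He takes this as evidence that the chain will find the key.

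That result concerns equilibrium. It does not show that the chain can reach the key from a random start, where only $O(1)$ letters are correct and almost every digram is decoded wrongly.

### 1.2 A Brief Summary of Main Results

We address three questions.

1. Does the chain find the key from a random start, and in how many steps?
2. How much text does the best possible method need?
3. Does the chain need more text than that?

We answer them for Wertheimer's random digram model with two changes: letters are weighted by Zipf's law, and the random weights are bounded away from zero. We run the chain with a decreasing temperature.

Theorem 1.1 shows that it finds the key in $N^2(\ln N)^{O(1)}$ steps from $O(N\ln^2N)$ letters. Theorem 1.2 finds the threshold text length, with its constant, and shows that the chain attains it in polynomial time. Theorem 1.3 shows that the chain is also optimal on much shorter texts. These are statements about recovery, and we do not bound a mixing time.

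### 1.3 The Random Alphabet

Let the alphabet be $\{1,\dots,N\}$, and put
$$Z=\sum_{a=1}^N\frac1a\sim\ln N,\qquad w_a=\frac1{aZ}.$$
Fix a non-constant random variable $\xi$ with mean $1$ and values in a compact subinterval of $(0,\infty)$. Let $\xi_{ab}$ be independent copies of $\xi$. The *language* is the transition matrix
$$P_{ab}=\frac{w_b\,\xi_{ab}}{S_a},\qquad S_a=\sum_b w_b\,\xi_{ab}.$$
The model of [14] has all $w_a$ equal and $\xi$ uniform on an interval starting at $0$.

The plaintext $X_0,\dots,X_n$ is a Markov chain with matrix $P$, started from its stationary law $\pi$. It is encrypted with a uniformly random permutation. The attacker knows $P$ and the ciphertext. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$, over the language, the text, the key and the algorithm.

### 1.4 Decrypting with Simulated Annealing

For the analysis we relabel the cipher symbols so that the true key is the identity. A candidate key $\sigma$ gives the letter $i$ the *value* $\sigma(i)$. The letter is *correct* if $\sigma(i)=i$ and *wrong* otherwise. Put
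$$F_{ij}=\frac1n\#\{1\le s\le n:(X_{s-1},X_s)=(i,j)\},\qquad H(\sigma)=\sum_{i,j}F_{ij}\ln P_{\sigma(i)\sigma(j)}.$$

In the Metropolis chain at inverse temperature $\beta$, each pair of letters proposes to swap values at rate $1$. A proposal that changes $H$ by $\Delta$ is accepted with probability $\min(1,e^{\beta\Delta})$. One unit of time thus contains $\binom N2$ steps on average. The chain of [6] is the case $\beta=n$, and $\beta/n$ is the scaling parameter of [1].

**The algorithm.** Let $A$ be a large constant. Choose $\beta_0\in[Z^A,2Z^A)$ so that $n/\beta_0$ is a power of $2$. Start from a uniformly random key. Run the chain for time $T=Z^{A+2}$ at each of the *stages*
$$\beta=\beta_0,\ 2\beta_0,\ 4\beta_0,\ \dots,\ n.$$

The constants $A,C_0,C_1$ below depend only on the law of $\xi$. We assume $n\le N^2$, since surplus text can be discarded.

**Theorem 1.1.** *Let $N\le n\le N^2$. With high probability the algorithm takes $O(N^2(\ln N)^{A+3})$ steps, and its final key is correct on every letter that occurs at least $C_0Z$ times among $X_1,\dots,X_n$. If $n\ge C_1N\ln^2N$, the final key is the true key w.h.p.*

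A uniformly random transposition leads from a wrong key to the true one with probability at most $1/\binom N2$. So $\Omega(N^2)$ steps are necessary, whatever the score and the schedule.

**Theorem 1.2.** *Fix $\epsilon\in(0,1)$, and put*
$$\rho=\big(\mathbb E\sqrt\xi\,\big)^4<1,\qquad n^*=\frac{N\ln^2N}{1-\rho}.$$

*(a) There is a constant $D$, depending on $\epsilon$ and the law of $\xi$, with the following property. Let $(1+\epsilon)n^*\le n\le N^2$, and continue the algorithm at $\beta=n$ for a further time $N^D$. Then w.h.p. the highest scoring key visited in this period is the true key.*

*(b) If $n\le(1-\epsilon)n^*$, then every method, whatever its running time, finds the true key with probability $o(1)$.*

For example, if $\xi$ is proportional to a uniform variable on $[\delta,1]$, then $1/(1-\rho)\to81/17$ as $\delta\to0$.

**Theorem 1.3.** *Let $n=\lfloor N^\theta\rfloor$ with $0<\theta<1$ fixed, and stop the algorithm after the last stage with $\beta\le n/Z^5$. Then w.h.p. it decodes at least a fraction $\theta-o(1)$ of the positions in the text. No method decodes an expected fraction larger than $\theta+o(1)$.*

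### 1.5 Method and Earlier Work

The proof follows the order in which letters are decoded. At the first stage, rare letters make up almost all of the text. They change values so quickly that their effect on the common letters averages out (Section 3). The most common letters are then placed by their frequencies, and these suffice to let digrams place a power of $\ln N$ further letters (Section 4). Each doubling of $\beta$ roughly doubles the decoded set (Section 5). The rarest letters determine the threshold (Section 6).

We know of no earlier guarantee that this attack recovers the key in polynomial time. The question of how much text determines a key goes back to Shannon [13]. Goldwasser, Gruber, Kalai and Paradise [9] bound the data needed for translation between other random languages, without considering computation. For planted cliques, Metropolis chains can fail even where other efficient algorithms succeed [2].

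We borrow several ideas. Lemma 3.1 combines the locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman and Wu [11] with a path argument of the kind used by Holley and Stroock [10]. Growing a matching from seeds is the idea of percolation graph matching [16], studied for power-law graphs in [3]. The half-moment bound over cycles in Section 6 is familiar from database and graph alignment [5, 15].

## 2 The Random Model

Throughout, $\lfloor N^\theta\rfloor\le n\le N^2$ for a fixed $\theta\in(0,1]$. We write
$$\ell=\ln Z,\qquad M=\min(n,N),\qquad m_x=\sum_{j\le x}w_j,\qquad f_j=\sum_iF_{ij},$$
$$\Lambda_{ab}=\ln\xi_{ab}-\mathbb E\ln\xi,\qquad R=\mathbb E[\xi_{11}\Lambda_{11}]=\operatorname{Cov}(\xi,\ln\xi)>0.$$
Note that $|\sum_iF_{ji}-f_j|\le1/n$ and $m_x=(\ln x+O(1))/Z$ for $1\le x\le N$. Every stage used in the theorems satisfies $\beta\le M/Z^5$ or $n\ge N$.

Until Section 6, the constants $c,C$ and those in $O(\cdot)$ depend only on the law of $\xi$. Constants written $C_A$ may also depend on $A$. We take $N$ large in terms of all constants.

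### 2.1 The Language

**Lemma 2.1.** *Fix a bounded function $g$. The following hold w.h.p.*

*(a) For all $J,k,a$,*
$$\sum_{j\le J}w_j\,g(\xi_{kj},\xi_{aj})=m_J\,\mathbb Eg(\xi_{k1},\xi_{a1})+O(\ell/Z),$$
*with a constant depending on $g$. The same holds for columns in place of rows.*

*(b) $S_a$ and $\pi_a/w_a$ are $1+O(\ell/Z)$ for all $a$, and are $1+O(\ell^{2/3}/Z)$ for $a\le Z^{2A}$.*

*(c) Every row sum and column sum of $\Lambda$ is at most $N/Z$ in absolute value.*

*Proof.* In (a), the terms $j\le Z^2$ have total weight $O(\ell/Z)$. The remaining weights satisfy $\sum w_j^2=O(Z^{-4})$. By Hoeffding's inequality, their sum deviates by $1/Z$ with probability at most $2e^{-cZ^2}$, and a union bound gives (a). Part (c) is also Hoeffding's inequality.

For (b), put $U_{ak}=\sum_bw_b\xi_{ab}\xi_{bk}$. Apart from $b\in\{a,k\}$, its terms are independent. The argument for (a) shows that all $S_a$ and $U_{ak}$ are $1+O(\ell/Z)$. From $\pi=\pi P^2$ and $\pi_a\le Cw_a$ we get
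$$|\pi_k/w_k-1|\le C\sum_aw_a\big(|S_a-1|+|U_{ak}-1|\big).$$
This gives the first claim.

Since $\sum_j(Zw_j)^2$ is bounded, $Z|S_a-1|$ and $Z|U_{ak}-1|$ have bounded sub-Gaussian norm. So does any convex combination of them. A deviation of size $\ell^{2/3}/Z$ therefore has probability at most $2e^{-c\ell^{4/3}}=o(Z^{-2A})$. ∎

The next lemma holds for all keys at once. It says that a key can distort the digram evidence for only a few common letters.

**Lemma 2.2.** *Let $K\le Z^{2A}$ be given. With high probability, every key $\sigma$ with $\sigma(j)\le Z^{2A}$ for all $j\le K$ has a set $E$ of at most $\ell^6$ letters with the following property. For all $k,a\le Z^{2A}$ outside $E$,*
$$\sum_{j\le K}w_j\big(\xi_{kj}\Lambda_{a\sigma(j)}+\xi_{jk}\Lambda_{\sigma(j)a}\big)=2R\,\mathbf 1_{a=k}\sum_{j\le K,\ \sigma(j)=j}w_j+O\Big(\frac{\ln\ell}Z\Big).$$

*Proof.* For fixed $\sigma$, the main term is the expectation of the left side. The indices $j\le2\ell^4$ have weight $O(\ln\ell/Z)$. Divide the others into at most $C_A\ell$ blocks $I\subset(x,2x]$ with $x\ge\ell^4$. We treat the terms $\xi_{kj}\Lambda_{a\sigma(j)}$; the transposed terms are handled in the same way.

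Call $(k,a)$ *bad* for $I$ if $\sum_{j\in I}w_j\xi_{kj}\Lambda_{a\sigma(j)}$ differs from its mean by more than $1/(\ell Z)$. This sum depends on $O(x)$ variables in rows $k$ and $a$, and each can change it by $O(1/(xZ))$. By the bounded differences inequality, the pair is bad with probability at most $2e^{-cx/\ell^2}$.

Pairs with disjoint index sets $\{k,a\}$ are independent. So $q=\lceil\ell^4\rceil$ given disjoint pairs are all bad with probability at most $e^{-cx\ell^2}$. There are at most $e^{C_Ax\ell}$ choices of these pairs and of $\sigma|_I$. Hence w.h.p. no key has $q$ disjoint bad pairs in any block.

For each block, put into $E$ the indices of a maximal disjoint family of bad pairs. Then $|E|\le C_A\ell^5$. No pair outside $E$ is bad, so the blocks contribute a total error of at most $C_A/Z$. ∎

### 2.2 The Text

We use Paulin's Bernstein inequality [12] in the following form. Let $(W_s)$ be a stationary finite Markov chain with total variation mixing time at most $t_0$, and let $|g|\le1$. Then
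$$\mathbb P\Big(\Big|\sum_{s\le n}\big(g(W_s)-\mathbb Eg\big)\Big|\ge x\Big)\le2\exp\Big(-\frac{c(t_0)\,x^2}{n\,\mathbb Eg^2+x}\Big).\tag{1}$$
Since $P_{ab}\ge cw_b$, the chains of consecutive pairs and triples of letters have bounded mixing time. Put
$$\eta(x)=\sqrt{xZ/n}+Z/n.$$

**Lemma 2.3.** *With high probability, for all letters $i,j,k,a$ and all $J\le K$,*
$$f_k=\pi_k+O(\eta(w_k)),\qquad F_{ij}=\pi_iP_{ij}+O(\eta(w_iw_j)),\tag{2}$$
$$\sum_{j\le J}\big(F_{kj}\Lambda_{aj}+F_{jk}\Lambda_{ja}\big)=2Rm_Jw_k\mathbf 1_{a=k}+O\big(w_k\ell/Z+\eta(w_k)\big),\tag{3}$$
$$\sum_{J<j\le K}(F_{kj}+F_{jk})\le Cw_k(m_K-m_J)+C\eta(w_k).\tag{4}$$

*Proof.* Apply (1) to each of these $O(N^3)$ sums, conditionally on the language. Their means are given by Lemma 2.1(a) and (b). ∎

In particular,
$$f_k\le C(w_k+Z/n),\qquad F_{ij}\le C(w_iw_j+Z/n).$$
For indices at most $Z^{2A}$ the sampling error is negligible, and
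$$f_k=w_k\big(1+O(\ell^{2/3}/Z)\big),\qquad F_{ij}=w_iw_j\xi_{ij}\big(1+O(\ell/Z)\big).\tag{5}$$
In Sections 3–5 we fix a language and a text for which these lemmas hold.

### 2.3 The Score of a Transposition

Given a key $\sigma$, define the *field* of the value $a$ at the letter $k$ by
$$h_k(a)=\sum_j\big(F_{kj}\Lambda_{a\sigma(j)}+F_{jk}\Lambda_{\sigma(j)a}\big).$$
Up to an additive constant, $\ln P_{ab}=-\ln b+\Lambda_{ab}-\ln S_a$. Suppose $\sigma(i)=a$ and $\sigma(k)=b$. Swapping these two values changes $H$ by
$$\Delta=(f_i-f_k)\ln\frac ab+\big[h_i(b)-h_i(a)+h_k(a)-h_k(b)\big]+e,\tag{6}$$
where
$$|e|\le C(f_i+f_k+1/n)\big(|S_a-1|+|S_b-1|\big)+C\sum_{x,y\in\{i,k\}}F_{xy}.$$
We also use the cruder form
$$\Delta=(f_i-f_k)\ln\frac ab+O(f_i+f_k+1/n).\tag{7}$$

## 3 The Markov Chain

### 3.1 Keys That Can Be Improved

Run the chain at a fixed $\beta$. Let $\nu_t$ be its law at time $t$, and let $\mu\propto e^{\beta H}$ be the Gibbs measure.

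**Lemma 3.1.** *Let $\mathcal B$ be a set of keys. Assign to each $\sigma\in\mathcal B$ a path of at most $L$ swaps, ending at a key $\sigma^+$, along which $\beta H\ge\beta H(\sigma)-G$. Suppose that each edge is used at most $Q$ times, and that for every key $\sigma'$,*
$$\sum_{\sigma\in\mathcal B:\ \sigma^+=\sigma'}e^{\beta(H(\sigma)-H(\sigma'))}\le\delta.$$
*Then for every $T'>0$,*
$$\frac1{T'}\int_0^{T'}\nu_t(\mathcal B)\,dt\le2\delta+\frac{LQe^G}{T'}\,D_{KL}(\nu_0\|\mu).$$

*Proof.* Put $\phi_t=\sqrt{\nu_t/\mu}$ and
$$\mathcal E_t=\sum_{\{\sigma,\sigma'\}}\min(\mu(\sigma),\mu(\sigma'))\,\big(\phi_t(\sigma)-\phi_t(\sigma')\big)^2,$$
where the sum is over pairs of keys that differ by a swap. Differentiate $D_{KL}(\nu_t\|\mu)$ and use $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$. This gives $\int_0^{T'}\mathcal E_t\,dt\le D_{KL}(\nu_0\|\mu)/4$.

For $\sigma\in\mathcal B$,
$$\nu_t(\sigma)\le2\,\frac{\mu(\sigma)}{\mu(\sigma^+)}\,\nu_t(\sigma^+)+2\mu(\sigma)\big(\phi_t(\sigma)-\phi_t(\sigma^+)\big)^2.$$
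Apply the Cauchy–Schwarz inequality along the path and sum over $\sigma$. We get $\nu_t(\mathcal B)\le2\delta+2LQe^G\mathcal E_t$. Now integrate. ∎

The score varies by at most $CZ$. So $D_{KL}(\nu_0\|\mu)\le C\beta Z$ for the uniform start, and $D_{KL}(\nu_0\|\mu)\le C\beta Z+NZ$ for any start.

### 3.2 Rare Letters Average Out

Let $Y^K_k(a)$ be the part of $h_k(a)$ that comes from the letters $j>K$.

**Proposition 3.2.** *(a) With high probability, for every stage $\beta$, at all times $t\ge1$ up to the end of that stage, and for all $k,a$,*
$$|Y_k^{\beta Z}(a)|\le C\big(w_k\ell/Z+\eta(w_k)+1/(\beta Z)\big).\tag{8}$$

*(b) Let $\beta=\beta_0$ and $K_+=\beta\ell/Z$. At a uniformly random time in $[0,T]$, w.h.p.*
$$|Y^{K_+}_k(a)|\le Cw_k/Z\qquad\text{for all }k\le\beta\text{ and all }a.\tag{9}$$

*Proof.* If $\beta>M/Z^5$, then $n\ge N$ and the letters above $\beta Z$ have weight $O(\ell/Z)$. In that case (8) holds for every key by (4). So assume $\beta\le M/Z^5$. If $k>\beta$, then $|Y_k^{\beta Z}(a)|\le C(f_k+1/n)\le C/(\beta Z)$. So assume also $k\le\beta$, which gives $w_k\ge Z^4/n$.

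*A drift inequality.* Let $K$ be $\beta Z$ or $K_+$, and consider
$$y(\sigma)=\sum_{j>K}u_jv_{\sigma(j)},\qquad u_j=F_{kj},\quad v_b=\Lambda_{ab}.$$
The transposed half of $Y^K_k(a)$ is treated in the same way. We have $u_j\le Cw_k/Z^3$ for $j>K$, and $\sum_ju_j\le Cw_k$.

Let $\alpha_{jj'}$ be the current probability of accepting a swap of $j$ and $j'$, with $\alpha_{jj}=1$. Let $r_j=\frac1N\sum_{j'}(1-\alpha_{jj'})$ be the rejection probability of $j$. By Lemma 2.1(c), the generator $\mathcal L$ satisfies
$$\mathcal Ly=\sum_{j>K}u_j\sum_{j'}\alpha_{jj'}\big(v_{\sigma(j')}-v_{\sigma(j)}\big)=-Ny+O\Big(\frac{Nw_k}Z+N\sum_{j>K}u_jr_j\Big).$$

The martingale part of $y(\sigma_t)$ has jumps of size at most $b=Cw_k/Z^3$. On an interval of length $1/N$, its predictable quadratic variation is at most $v=Cw_k^2/Z^3$. By Freedman's inequality in continuous time [7], it moves by more than $x$ during the interval with probability at most $2\exp(-x^2/(2v+2bx))$.

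Take $x=Cw_k/Z$, so that this probability is at most $N^{-10}$. Take a union bound over intervals, stages, $k$ and $a$, and solve the linear equation for $y$. On each interval, the integral of the martingale against the monotone kernel $e^{-N(t-t')}$ is at most $Cx$ times the maximum of the kernel. These maxima have bounded sum. Hence w.h.p., for all $t\ge1$,
$$|y(\sigma_t)|\le\frac{Cw_k}Z+C\int_0^tNe^{-N(t-t')}\sum_{j>K}u_jr_j(t')\,dt'.\tag{10}$$

Up to the end of stage $\beta$ we have $1-\alpha_{jj'}\le\beta|\Delta|$. Use (7), together with $\sum_{j'}f_{j'}=1$ and $\frac1N\sum_b\ln(N/b)\le1$. This gives
$$r_j\le C\beta f_j\Big(1+\ln\frac N{\sigma(j)}\Big)+\frac{C\beta Z}M.\tag{11}$$

*Part (a).* For $j>\beta Z$ we have $\beta f_j\le C/Z^2$, so $r_j\le C/Z$. Then (10) gives $|y|\le Cw_k/Z$.

*Part (b).* By (5) and (11),
$$\sum_{j>K_+}u_jr_j\le Cw_k\Big(\frac1Z+W\Big),\qquad W=\sum_{K_+<j\le\beta Z}\beta w_j^2\Big(1+\ln\frac N{\sigma(j)}\Big).$$
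Fix $j$ in this range, so that $\beta f_j\le C/\ell$. At least $N/2$ letters $j'$ have $f_{j'}\le2/N\le f_j$. For each of them, (7) gives $\alpha_{jj'}\ge\frac12(\sigma(j)/N)^{1/4}$. The function $V=(N/\sigma(j))^{1/2}$ therefore satisfies
$$\mathcal LV\le\sum_b(N/b)^{1/2}-V\sum_{j'}\alpha_{jj'}\le2N-\frac N4\,V^{1/2}.$$
Since $0\le V\le\sqrt N$, the average of $\mathbb EV^{1/2}$ over $[0,T]$ is at most $9$. So the time average of $\mathbb E\ln(N/\sigma(j))$ is bounded. The time average of $\mathbb EW$ is then at most
$$\frac{C\beta}{Z^2K_+}=\frac C{\ell Z}.$$
Smoothing by the kernel in (10) does not increase this average. By Markov's inequality, the smoothed value of $W$ at a random time is at most $1/Z$ with probability $1-O(1/\ell)$. Since $W$ does not depend on $k$ or $a$, this proves (9). ∎

## 4 The First Stage

In this section $\beta=\beta_0$, and
$$J=\frac{2\beta}{Z^3},\qquad K_-=\frac\beta{Z\ell^2},\qquad K_+=\frac{\beta\ell}Z.$$
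We use Lemma 2.2 with $K=K_-$.

**Definition 4.1.** A key is *stable* if, for all values $a<b$, swapping $a$ and $b$ raises $\beta H$ by at most $3\ln b+\ell$.

Apply Lemma 3.1 to the unstable keys, with a violating swap as the path. Here $L=Q=1$ and $G=0$, and $\delta=\sum_{a<b}b^{-3}e^{-\ell}\le C/Z$. Since $T=Z^{A+2}$, the key at a random time in $[0,T]$ is stable with probability $1-O(1/Z)$.

The next theorem says that the common letters have no false local maxima.

**Theorem 4.2.** *If $A$ is large enough, every stable key satisfying (9) is correct on all letters $i\le J$.*

*Proof.* Let $\sigma$ be such a key.

*Step 1: $\sigma(j)\le Cj$ for all $j\le K_-$.* Suppose $b=\sigma(j)>4j$. Some value $a\le4j$ is held by a letter $k\ge4j$, and then $f_j-f_k\ge w_j/2$. Put $x=\ln(b/4j)$. By (7) and stability,
$$\beta w_j(x/2-C)\le3x+C_A\ell.$$
Since $\beta w_j\ge\ell^2$, this forces $x\le C$.

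*Step 2: the fields.* The letters in $(K_-,K_+]$ have weight $O(\ln\ell/Z)$. By (5) and (9), for $k\le\beta$ and all $a$,
$$h_k(a)=w_k\sum_{j\le K_-}w_j\big(\xi_{kj}\Lambda_{a\sigma(j)}+\xi_{jk}\Lambda_{\sigma(j)a}\big)+O\Big(\frac{w_k\ln\ell}Z\Big).\tag{12}$$
In particular, $|h_k(a)|\le C_Aw_k\ell/Z$.

Let $i\le J$ be wrong, and put $a=\sigma(i)$ and $k=\sigma^{-1}(i)$. By Step 1, $a\le Ci$ and $w_k\le Cw_i$. If $k>\beta$, all fields at $k$ are $O(f_k+1/n)=O(w_i/Z)$.

By stability, the swap that corrects $i$ raises $H$ by at most $C_A\ell/\beta\le w_i/Z$. So (6) and Lemma 2.1(b) give
$$(f_i-f_k)\ln\frac ai+\Phi_i\le\frac{Cw_i\ell^{2/3}}Z,\qquad\text{where }\ \Phi_i=h_i(i)-h_i(a)+h_k(a)-h_k(i).\tag{13}$$

Call $i$ a *valley* if $a>i$ and $k>i$. Call it *short* if $a$ and $k$ are both within a factor $1+1/Z$ of $i$. In either case, (2) and (5) show that the first term of (13) is at least $-Cw_i\ell^{2/3}/Z$. Therefore
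$$\Phi_i\le Cw_i\ell^{2/3}/Z\qquad\text{if }i\text{ is a valley or is short.}\tag{14}$$

*Step 3: all letters $i\le Z^{1/4}$ are correct.* The smallest wrong letter $i$ is a valley. If $i\le Z^{1/4}$, then $f_i-f_k\ge w_i/(3i)$ and $\ln(a/i)\ge1/(2i)$. The first term of (13) is then at least $w_i/(6\sqrt Z)$. Since $|\Phi_i|\le C_Aw_i\ell/Z$, this is impossible.

*Step 4: at most $Z^2$ letters $i\le J$ are wrong.* By Step 3, the correct letters up to $K_-$ have weight at least $\ell/(4Z)$. Let $E$ be the set from Lemma 2.2. If $i,a,k\notin E$, then (12) gives $\Phi_i\ge cw_i\ell/Z$. By (14), at most $3\ell^6$ wrong letters $i\le J$ are valleys or short.

Every other wrong letter $i\le J$ is an endpoint of a *long arc*. By this we mean an arc $j\to\sigma(j)$ whose endpoints have ratio greater than $1+1/Z$. We count these arcs.

Fix a level $x\le J$. An arc with $j\le x<\sigma(j)$ can be followed backward along an increasing run to a valley that is at most $x$. Different such arcs lead to different valleys. So at most $3\ell^6$ arcs cross $x$ upward, and equally many cross it downward.

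A long arc with an endpoint at most $J$ crosses one of the levels $\min(J,(1+1/Z)^r)$, $r\ge0$. There are at most $C_AZ\ell$ such levels. Hence the number of wrong letters $i\le J$ is at most $C_AZ\ell^7\le Z^2$.

*Step 5: none of them is wrong.* Any $Z^2$ letters have weight $O(\ell/Z)$, and so do the letters in $(J,K_-]$. By (12) and Lemma 2.1(a), for all $k\le\beta$ and all $a$,
$$h_k(a)=w_k\big(2Rm_J\mathbf 1_{a=k}+O(\ell/Z)\big).$$
The implied constant does not depend on $A$, while $m_J\ge(A-3)\ell/Z$. For large $A$, every wrong $i\le J$ therefore has $\Phi_i\ge w_i\ell/Z$. By (14) there is no valley $i\le J$. The smallest wrong letter is a valley, so there is no wrong letter $i\le J$. ∎

Define
$$D_x=\{i:f_i\ge x\}.$$
By (2), every letter of $D_{Z^2/\beta_0}$ is at most $J$. Combining Theorem 4.2 with Proposition 3.2(b) gives the following.

**Corollary 4.3.** *With high probability there is a time in $[1,T]$ at which all letters of $D_{Z^2/\beta_0}$ are correct.*

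## 5 Cooling

### 5.1 Correct Letters Stay Correct

At stage $\beta$ we consider thresholds $x\in[Z^2/\beta,\,2Z^2/\beta]$. When $\beta=n\ge N$, we allow the larger range $x\in[C_0Z/n,\,2Z^2/n]$. Put
$$x'=x(1-Z^{-2}),\qquad J=\min\big(N,\beta/(4Z^3)\big).$$

**Lemma 5.1.** *Let $A$ and $C_0$ be large enough. Suppose that $\sigma$ is correct on $D_x$ and satisfies (8). Let $i\in D_{x'}$.*

*(a) If $i$ is correct, every swap involving $i$ has $\beta\Delta\le-R\,m_J\beta f_i\le-5Z$.*

*(b) If $i$ is wrong, the swap that corrects it has $\beta\Delta\ge5Z$.*

*Proof.* By (2), all letters $j\le J$ lie in $D_x$, so they are correct. The letters in $(J,\beta Z]$ have weight $O(\ell/Z)$. So (3), (4) and (8) give, for all $k,a$,
$$h_k(a)=2Rm_Jw_k\mathbf 1_{a=k}+O\big(w_k\ell/Z+\eta(w_k)+1/(\beta Z)\big).\tag{15}$$
One swap changes $h_k(a)$ by $O(w_k/Z+Z/n)$, so (15) also holds after any single swap.

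Put
$$\epsilon_i=\frac\ell Z+\sqrt{\frac Z{nf_i}}.$$
We claim that $\epsilon_i/m_J$ can be made as small as we wish by taking $A$ and $C_0$ large. We always have $m_J\ge(A-4)\ell/Z$. If $\beta\le n/Z^5$, then $nf_i\ge Z^7/2$, and the square root is negligible. Otherwise $n\ge N$, so $m_J\ge1/2$ and $nf_i\ge C_0Z/2$. This proves the claim.

The same two cases show that $Rm_J\beta f_i\ge5Z$.

(a) Swap $i$ with a letter $k$, and let $b=\sigma(k)$. If $k\in D_x$ and $f_k>f_i$, exchange the roles of $i$ and $k$. We may therefore assume $f_k\le(1+2Z^{-2})f_i$. Either $b=k$ or $b\notin D_x$, so the same bound holds for $f_b$. By (2) and Lemma 2.1(b),
$$w_i=f_i(1+O(\epsilon_i)),\qquad\max(w_k,w_b)\le f_i(1+C\epsilon_i).$$

The first term of (6) is $(f_i-f_k)\ln(w_b/w_i)$. If $f_k\le f_i$, it is at most $C\epsilon_if_i$. If $f_k>f_i$, it is at most $2Z^{-2}f_i\ln N\le C\epsilon_if_i$.

By (15), the bracket in (6) is at most $-2Rm_Jw_i+C\epsilon_if_i$. The error $e$ is $O(\epsilon_if_i)$. Hence $\Delta\le-Rm_Jf_i$.

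(b) The correcting swap moves only wrong letters. The resulting key is thus correct on $D_x$ and at $i$, and it satisfies (15). Apply the proof of (a) to the reverse swap. ∎

### 5.2 Proof of Theorem 1.1

There are $O(Z)$ stages, so w.h.p. the algorithm makes $O(N^2Z^{A+3})$ proposals. With high probability it never accepts a proposal with $\beta\Delta\le-5Z$, and (8) holds at all times $t\ge1$.

Suppose that $D_x$ is correct at some such time. By Lemma 5.1(a), correct letters of $D_{x'}$ stay correct for the rest of the stage. By Lemma 5.1(b), each wrong letter of $D_{x'}$ is corrected at rate at least $1$. So after time $3Z$ all of $D_{x'}$ is correct, except with probability $N^{-2}$.

It takes $O(Z^2\ell)$ such reductions of $x$ to cross the range of thresholds of one stage. Their total duration is at most $Z^4\le T$.

Corollary 4.3 starts an induction over the stages. We conclude that w.h.p., for every stage $\beta$,
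$$D_{Z^2/\beta}\text{ is correct at the end of stage }\beta.\tag{16}$$
When $n\ge N$, the last stage ends with $D_{C_0Z/n}$ correct. This is the first assertion.

If $n\ge C_1N\ln^2N$ with $C_1$ large, then (2) shows that every letter lies in $D_{C_0Z/n}$. ∎

### 5.3 Proof of Theorem 1.3

The last stage has $\beta\ge n/(2Z^5)$. By (16), all letters $j\le n/(8Z^8)$ are then correct. These letters have $f_j=(1+o(1))w_j$, so they fill a fraction $\theta+o(1)$ of the text.

For the converse, fix a position $s$ and a language satisfying Lemma 2.1. Reveal all the other plaintext letters to the attacker. Then
$$\mathbb P(X_s\le n)=\theta+o(1),\qquad\mathbb P(X_s>n\text{ and }X_s\text{ occurs elsewhere})\le Cn\sum_{a>n}w_a^2=o(1).$$

If $X_s$ does not occur elsewhere, the ciphertext reveals nothing about it beyond this fact, because the key is uniform. Given the other letters, $X_s=a$ has probability at most $Cw_a$. So the probability that $X_s$ exceeds $n$, occurs only once, and is guessed correctly is at most $Cw_n=o(1)$. Average over $s$. ∎

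## 6 The Threshold for Correct Decoding

In this section constants may also depend on $C_0$ and $\epsilon$.

### 6.1 The Rarest Letters

Assume here that $n\asymp NZ^2$. Let $B$ be the set of letters above $N/(5C_0)$. These letters have comparable weights, and their total weight is $O(1/Z)$.

Let $\mathcal T$ be the set of positions $s\in[1,n-1]$ with $X_s\in B$ and $X_{s\pm1}\notin B$. Let $\mathcal G$ be the $\sigma$-field generated by the language, $\mathcal T$, and the letters at positions outside $\mathcal T$. Given $\mathcal G$, the letters at positions $s\in\mathcal T$ are independent, with laws
$$p_s(a)=\frac{P_{X_{s-1}a}P_{aX_{s+1}}}{\sum_{b\in B}P_{X_{s-1}b}P_{bX_{s+1}}}\asymp\frac1N,\qquad a\in B.$$
For $i,a\in B$ define
$$\Gamma(i,a)=\sum_{s\in\mathcal T:\ X_s=i}\ln\frac{p_s(a)}{p_s(i)}.$$

**Lemma 6.1.** *With high probability, $|\Gamma(i,a)|\le CZ$ for all $i,a\in B$, and the following holds. If $\sigma$ and $\sigma'$ are correct outside $B$ and differ on the set $I$, then*
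$$n\big(H(\sigma)-H(\sigma')\big)=\sum_{i\in I}\big(\Gamma(i,\sigma(i))-\Gamma(i,\sigma'(i))\big)+O\big(|I|Z/\sqrt\ell\big).$$

*Proof.* By (2), each letter of $B$ occurs $O(Z)$ times. This bounds $\Gamma$.

The formula accounts exactly for the occurrences in $\mathcal T$, and every other occurrence of a letter of $I$ contributes $O(1)$. Fix $i\in B$, and count the digrams consisting of $i$ and a letter of $B$, separately at even and odd positions. Each count is dominated by a binomial variable of mean $O(nw_i/Z)=O(1)$. It exceeds $k=Z/\sqrt\ell$ with probability at most $(C/k)^k=o(1/N)$. A union bound over $i$ finishes the proof. ∎

Put
$$\rho(u)=\big(\mathbb E\xi^u\,\mathbb E\xi^{1-u}\big)^2.$$
This function is strictly convex and symmetric about $1/2$, and $\rho(1/2)=\rho$.

**Lemma 6.2.** *Fix $u\in(0,1)$ and $r\ge1$. With high probability, uniformly over distinct $i_1,\dots,i_r\in B$ and over $a_j\in B\setminus\{i_j\}$,*
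$$\ln\mathbb E\Big[e^{u\sum_j\Gamma(i_j,a_j)}\,\Big|\,\mathcal G\Big]=n\sum_j\big(\rho(u)\,w_{i_j}^{1-u}w_{a_j}^u-w_{i_j}\big)+o(Z).$$

*Proof.* The conditional expectation equals
$$\prod_{s\in\mathcal T}\Big(1+\sum_j\big(p_s(i_j)^{1-u}p_s(a_j)^u-p_s(i_j)\big)\Big).$$
Replacing each $\ln(1+x)$ by $x$ costs $O(n/N^2)=o(1)$ in total.

For $i,a\in B$, the sum $\sum_{s\in\mathcal T}p_s(i)^{1-u}p_s(a)^u$ is a sum over consecutive triples of letters, with terms of size $O(1/N)$. By (1), w.h.p. all these sums are within $o(1)$ of their means. The mean is
$$(n-1)\sum_{x,y\notin B}\pi_x(P_{xi}P_{iy})^{1-u}(P_{xa}P_{ay})^u.$$
By Lemma 2.1, this is $n\rho(u)w_i^{1-u}w_a^u+o(Z)$ if $a\ne i$, and $nw_i+o(Z)$ if $a=i$. ∎

### 6.2 Proof of Theorem 1.2(a)

Let $\mathcal K$ be the set of keys that are correct on $D_{Z^2/n}$. By (16), the extra period starts in $\mathcal K$ w.h.p.

At $\beta=n\ge N$ the sum in (8) is empty, so Lemma 5.1 applies to every key in $\mathcal K$. A proposal to leave $\mathcal K$ is accepted with probability at most $e^{-cZ^2}$. Hence w.h.p. the chain stays in $\mathcal K$ for any fixed polynomial time.

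We apply Lemma 3.1 with $\mathcal B=\mathcal K\setminus\{id\}$. There are two kinds of keys $\sigma\in\mathcal B$.

*Case 1: some wrong letter has $nf_i\ge C_0Z$.* Take the wrong letter with the largest $f_i$, and let $\sigma^+$ result from correcting it. Lemma 5.1(b), with $x'=f_i$, shows that $nH$ rises by at least $5Z$. These keys contribute at most $N^2e^{-5Z}$ to $\delta$.

*Case 2: every wrong letter has $nf_i<C_0Z$.* By (2), the wrong letters have $nw_i\le2C_0Z$. So $n\asymp NZ^2$, and all wrong letters lie in $B$.

Fix a large constant $L$, and choose a nontrivial cycle of $\sigma$. If it has length at most $L$, let $\sigma^+$ correct the whole cycle. Otherwise choose a segment
$$i_0\to i_1\to\dots\to i_{L+1}$$
of the cycle. Let $\sigma^+$ correct $i_1,\dots,i_L$ and send $i_0$ to $i_{L+1}$. Either operation takes at most $L$ swaps of wrong letters, and each swap changes $nH$ by $O(Z)$.

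By Lemma 6.1, $n(H(\sigma)-H(\sigma^+))$ is at most
$$\Theta=\sum_{j=1}^r\Gamma(i_j,i_{j+1})+o(Z)\qquad\text{for a cycle }(i_1\cdots i_r),\text{ with }i_{r+1}=i_1,$$
$$\Theta=\sum_{j=1}^L\Gamma(i_j,i_{j+1})+CZ\qquad\text{for a segment.}$$
Here the error terms are deterministic and $C$ does not depend on $L$. The key $\sigma$ is determined by $\sigma^+$ together with the cycle, or with $i_1,\dots,i_{L+1}$.

Let $\Sigma$ be the sum of $e^{\Theta/2}$ over all such cycles and sequences in $B$. Apply Lemma 6.2 with $u=1/2$, using
$$\sqrt{w_iw_a}\le\frac{w_i+w_a}2,\qquad(1-\rho)\,nw_i\ge(1+\epsilon-o(1))\ln N.$$
For a segment, the unmatched endpoint costs a further $O(Z)$. Thus w.h.p.
$$\mathbb E[\Sigma\mid\mathcal G]\le\sum_{r=2}^LN^r\,N^{-(1+\epsilon)r+o(1)}+N^{L+1}N^{-(1+\epsilon)L+C}\le N^{-\epsilon},$$
provided $L$ is large. So w.h.p. $\Sigma\le N^{-\epsilon/2}$. The keys of Case 2 then contribute at most $\sum e^\Theta\le\Sigma^2\le N^{-\epsilon}$ to $\delta$.

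We have shown that $\delta=o(1)$. In particular, every $\sigma\in\mathcal B$ has $H(\sigma^+)>H(\sigma)$, with $\sigma^+\in\mathcal K$. So the identity is the unique highest scoring key in $\mathcal K$.

Finally, $G=O(LZ)$ and $D_{KL}(\nu_0\|\mu)\le N^3$. Also $Q\le N^{2L+1}$, since a path through a given edge starts within $L$ swaps of it. For large $D$, Lemma 3.1 shows that w.h.p. the chain is outside $\mathcal B$ at a random time of the extra period. At that time it is at the identity. ∎

### 6.3 Proof of Theorem 1.2(b)

An attacker may discard text, so we can take $n=\lfloor(1-\epsilon)n^*\rfloor$. The posterior probability of $\sigma$ is proportional to $\pi_{\sigma(X_0)}e^{nH(\sigma)}$, and the best method selects a key that maximizes it. By Lemma 6.1, it suffices to find, w.h.p., two letters $i,k\in B$ with
$$\Gamma(i,k)\ge c\ln N\quad\text{and}\quad\Gamma(k,i)\ge c\ln N.$$
The transposition $(i\,k)$ is then more probable than the true key.

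Condition on $\mathcal G$, and let $B'$ be the set of letters above $N-N/Z$. For distinct $i,k\in B'$, Lemma 6.2 gives
$$\mathbb Ee^{u\Gamma(i,k)}=N^{\psi(u)+o(1)},\qquad\psi(u)=(1-\epsilon)\,\frac{\rho(u)-1}{1-\rho}.$$
The function $\psi$ is strictly convex, with $\psi(1/2)=-(1-\epsilon)$ and $\psi'(1/2)=0$.

Fix a small $\zeta>0$ and put $u=1/2+2\zeta$. Tilt the law by $e^{u\Gamma(i,k)}$. Chernoff bounds using $u\pm\zeta$ show that, under the tilted law,
$$\psi'(u-\zeta)\le\frac{\Gamma(i,k)}{\ln N}\le\psi'(u+\zeta)$$
with probability $1-o(1)$. Put $c=\psi'(u-\zeta)>0$. Undoing the tilt, we obtain for small $\zeta$
$$\mathbb P\big(\Gamma(i,k)\ge c\ln N\big)\ge N^{\psi(u)-u\psi'(u+\zeta)-o(1)}\ge2p,\qquad p=N^{-1+\epsilon/2}.$$

Let $\mathcal T_i=\{s\in\mathcal T:X_s=i\}$. Its size is a sum of independent indicators with mean $O(Z)$. So the event
$$\{\Gamma(i,k)\ge c\ln N,\ |\mathcal T_i|\le Z^2\}$$
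has probability at least $p$. Let $I_{ik}$ be its indicator divided by its probability. Then $I_{ik}$ depends only on $\mathcal T_i$, has mean $1$, and is at most $1/p$.

Take at most four distinct letters $i_j$, and disjoint sets $T_j\subset\mathcal T$ of size at most $Z^2$. Since $p_s(a)=O(1/N)$,
$$\mathbb P(\mathcal T_{i_j}=T_j\text{ for all }j)=\big(1+O(Z^2/N+n/N^2)\big)\prod_j\mathbb P(\mathcal T_{i_j}=T_j).$$
If the sets overlap, the left side is zero. Also, $\mathcal T_k$ meets a given set of size $Z^2$ with probability $O(Z^2/N)=o(p)$.

It follows that $\mathbb E[I_{ik}I_{ki}]=1+o(1)$. For two pairs $\{i,k\}$ and $\{i',k'\}$, it also follows that $\mathbb E[I_{ik}I_{ki}I_{i'k'}I_{k'i'}]$ is at most

- $1+o(1)$ if the pairs are disjoint,
- $C/p$ if they share one letter,
- $C/p^2$ if they coincide.

Let $U=\sum I_{ik}I_{ki}$, summed over the pairs in $B'$. Since $|B'|p\to\infty$,
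$$\frac{\mathbb EU^2}{(\mathbb EU)^2}\le1+o(1)+\frac C{|B'|p}+\frac C{(|B'|p)^2}\longrightarrow1.$$
By Chebyshev's inequality, $U>0$ w.h.p. ∎

## 7 Conclusion

On random Zipf alphabets, the annealed digram attack finds the key from a random start in polynomial time. To first order, it needs no more text than exhaustive search. With a constant factor more text, its number of steps is optimal up to a power of $\ln N$.

The results are asymptotic, and the exponents $A$ and $D$ have not been optimized. The proof uses Zipf's law in an essential way. The letters that are neither decoded nor moving freely occupy a range of ranks of ratio $(\ln N)^{O(1)}$. Their total weight is $O(\ln\ln N/\ln N)$, which the decoded letters outweigh.

This comparison fails for weights proportional to $a^{-s}$ with $s<1$, including the flat model of [14], and we prove nothing about those cases. Natural next questions are which exponents $s$ allow annealing to succeed, and whether $N^{2+o(1)}$ steps suffice all the way down to $n^*$.
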